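\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bI}{\mathbb{I}}

\title{How fast must correlations decay?\\ A sharp threshold for learning mixed lattice states\\ in the quantum $W_1$ distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

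\begin{abstract}
\noindent We determine how fast the correlations of a possibly mixed state of $n$ qubits on a $D$-dimensional periodic lattice must decay for this property alone to make the state learnable in the quantum $W_1$ distance. Suppose that any two observables of unit norm supported at distance $d$ have covariance at most $\alpha(d)$, with $\alpha$ nonincreasing. If the series $\sum_d d^{-D-1}\ln(1/\alpha(d))$ diverges, a number of classical shadows independent of $n$ achieves any fixed error per qubit. If it converges, then for every $\eta>0$ a small enough fixed error per qubit requires $4^{(1-\eta)n}$ copies for large $n$, even with collective measurements. In particular, exponential decay is enough for $D=1$, while for $D\ge2$ it leaves the problem nearly as hard as full tomography. For $D\ge2$ we also construct mixed states whose correlations decay exponentially beyond a fixed distance and whose distillable entanglement obeys a volume law, and we show that arbitrary states of $(1-\delta)n$ qubits can be encoded, almost reversibly, into mixed states with such decay.
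\end{abstract}

\section{Introduction}

Learning a generic state of $n$ qubits in the trace distance takes a number of copies of order $4^n$ \cite{Haah,OW}. The quantum $W_1$ distance \cite{DMTL} sets a weaker goal, which is natural for many-body systems: an error $wn$ in this distance controls every Lipschitz observable and the entropy per qubit. De Palma, Klein and Pastorello \cite{DKP} weakened the goal further. They introduced the local quantum $W_1$ distance and showed that, with suitable locality penalties, $O(\log n)$ classical shadows \cite{HKP} estimate any state in this distance. They also showed that the two distances can be very different, and that they become equivalent on Gibbs states of local Hamiltonians satisfying a transportation-cost inequality. This raises the question of which physical property of a state closes the gap.

The main candidate is the decay of correlations. The protocols of \cite{RF,ORFW} learn several classes of Gibbs states with decaying correlations in the $W_1$ distance from polylogarithmically many copies. Rouz\'e and Stilck Fran\c{c}a conjectured that their results extend to states with exponentially decaying correlations \cite[Section I]{RF}.

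We answer the question in every dimension and for every rate of decay. Consider all the states, pure or mixed, on a $D$-dimensional periodic lattice such that any two observables of unit norm supported at distance $d$ have covariance at most $\alpha(d)$. We assume only that $\alpha$ is nonincreasing. The answer is decided by the series
\begin{equation}\label{eq:series}
\Sigma(\alpha)=\sum_{d=1}^\infty\frac{\ln(1/\alpha(d))}{d^{D+1}}\,.
\end{equation}
If it diverges, the gap between the two distances closes, and a number of classical shadows independent of $n$ achieves any fixed $W_1$ error per qubit. If it converges, the gap stays open, and a small enough fixed error per qubit requires $4^{(1-\eta)n}$ copies, with $\eta$ arbitrarily small. There is no intermediate behavior.

Exponential decay lies on the divergent side only for $D=1$. For $D\ge2$, the conjecture of \cite{RF} is therefore false when read as a statement about all states with exponentially decaying correlations. The counterexamples are translation invariant, and their decay has no prefactor depending on the size of the regions. They are mixed, and we do not claim that they are Gibbs states or ground states of short-range Hamiltonians. The conjecture restricted to such states, or to pure states, is not settled here.

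The construction rests on a mismatch between two scalings. A random Pauli error drawn with about $\ln(1/\alpha(d))$ bits of randomness damps every traceless observable of a cube of side $d$ by a factor $\alpha(d)$ in the Hilbert--Schmidt norm, although the cube contains $d^D$ qubits. We apply such noise at all length scales to a random state. The noise enforces the decay, and its entropy per qubit is essentially a tail of \eqref{eq:series}. If the series converges, almost all the information in the state survives. If it diverges, the same series counts how much of the lattice can be packed with almost independent cubes of many different sizes.

Section \ref{sec:setting} gives the definitions and states the main theorem. Its two halves are proved in Sections \ref{sec:easy} and \ref{sec:hard}. In Section \ref{sec:enc} we show that the same series decides whether arbitrary states can be encoded into states with decaying correlations at rate close to one, or only at vanishing rate. Section \ref{sec:chain} shows that on a chain the worst-case number of copies is doubly exponential in the correlation length. Section \ref{sec:GAN} discusses generative adversarial networks, and Section \ref{sec:concl} concludes. Related works and auxiliary lemmas are collected in Appendices \ref{app:rel} and \ref{app:lem}.

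\section{Distances and decay of correlations}\label{sec:setting}

\subsection{Notation}

We fix the dimension $D\ge1$ and place $n=L^D$ qubits on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^D$, identified with $\{0,\dots,L-1\}^D$ and equipped with the periodic $\ell^\infty$ distance. Observables are self-adjoint. For an operator $\Delta$ and $A\subseteq\Lambda$ we write $\Delta_A=\Tr_{A^c}\Delta$. We denote the maximally mixed state by $\pi$ and the normalized Hilbert--Schmidt norm of an observable by
\begin{equation}
|X|_2=\sqrt{\Tr[\pi X^2]}\le\|X\|_\infty\,.
\end{equation}
The entropy $S$ and the mutual information $I$ use natural logarithms. We call $H=\{x:x_1<\lfloor L/2\rfloor\}$ and $H^c$ the two halves of the lattice.

\subsection{The quantum $W_1$ distance and its local variant}

\begin{defn}[\cite{DMTL,DKP}]
Fix penalties $1=c_1\le c_2\le\dots$. For a traceless self-adjoint $\Delta$,
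\begin{align}
\|\Delta\|_{W_1}&=\min\Big\{\frac12\sum_{x}\|\Delta^{(x)}\|_1:\ \Delta=\sum_x\Delta^{(x)},\ \Delta^{(x)}\text{ self-adjoint},\ \Tr_x\Delta^{(x)}=0\Big\},\\
\|\Delta\|_{W_1\mathrm{loc}}&=\min\Big\{\sum_xa_x:\ \frac{\|\Delta_A\|_1}{2c_{|A|}}\le\sum_{x\in A}a_x\ \text{ for all nonempty }A\subseteq\Lambda\Big\}.\label{eq:loc}
\end{align}
\end{defn}

Formula \eqref{eq:loc} is the primal form of the local norm given in \cite{DKP}. Summing its constraints over disjoint regions $\Gamma_i$ with at most $v$ sites each gives the first inequality below. Choosing all the $a_x$ equal gives the second:
\begin{equation}\label{eq:locbounds}
\frac1{2c_v}\sum_i\|\Delta_{\Gamma_i}\|_1\le\|\Delta\|_{W_1\mathrm{loc}}\le n\max_{A\neq\emptyset}\frac{\|\Delta_A\|_1}{2|A|}\,.
\end{equation}
The $W_1$ norm does not increase under partial traces, and by Lemma \ref{lem:W1}
\begin{equation}\label{eq:move}
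\Tr_A\Delta=0\quad\Longrightarrow\quad\|\Delta\|_{W_1}\le|A|\,\|\Delta\|_1\,.
\end{equation}
We also need the continuity of the entropy. Let $g(u)=-u\ln u-(1-u)\ln(1-u)+u\ln3$. This function is strictly increasing on $[0,3/4]$, and $g(0.189)<\ln2$.

\begin{thm}[\cite{DT}]\label{thm:S}
Any two states $\rho,\sigma$ of $m$ qubits satisfy
\begin{equation}
|S(\rho)-S(\sigma)|\le m\,g\big(\|\rho-\sigma\|_{W_1}/m\big)\,.
\end{equation}
\end{thm}

\subsection{The threshold}

\begin{defn}[Decay of correlations]
For disjoint nonempty $A,B\subseteq\Lambda$, let $\Cor_\rho(A:B)$ be the maximum modulus of
\begin{equation}
\Cov_\rho(X,Y)=\Tr[\rho XY]-\Tr[\rho X]\,\Tr[\rho Y]
\end{equation}
over the observables $X$ on $A$ and $Y$ on $B$ with $\|X\|_\infty,\|Y\|_\infty\le1$. A \emph{decay profile} is a nonincreasing function $\alpha:\{1,2,\dots\}\to[0,1]$. The class $\cC_\alpha$ consists of the states on $\Lambda$ with
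\begin{equation}\label{eq:decay}
\Cor_\rho(A:B)\le\alpha(\dist(A,B))
\end{equation}
for all such $A,B$. A state has \emph{decay $\alpha$ beyond $d_0$} if \eqref{eq:decay} holds whenever $\dist(A,B)\ge d_0$.
\end{defn}

We write $f=\ln(1/\alpha)$, which may take the value $+\infty$. Since $f$ is nondecreasing,
\begin{equation}\label{eq:dyadic}
\Sigma(\alpha)<\infty\quad\Longleftrightarrow\quad\sum_{j\ge0}2^{-jD}f(2^j)<\infty\,.
\end{equation}

\begin{defn}[Learning]
A protocol \emph{learns a family of states with error $w$} if, for every $\rho$ in the family, it measures copies of $\rho$ and outputs a self-adjoint $\sigma$ of unit trace such that $\|\sigma-\rho\|_{W_1}\le wn$ with probability at least $2/3$. We denote by $N_\alpha(L,w)$ the least number of copies needed to learn $\cC_\alpha$ with error $w$, with arbitrary collective measurements allowed.
\end{defn}

\begin{thm}[Main theorem]\label{thm:main}
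Fix $D\ge1$, a decay profile $\alpha$ and the penalties $c_k$.

\smallskip\noindent{\rm(I)} If $\Sigma(\alpha)=\infty$, then:
\begin{itemize}
\item[\rm(a)] For every $w>0$, the class $\cC_\alpha$ can be learned with error $w$ from a number of Pauli classical shadows independent of $L$.
\item[\rm(b)] For every $w>0$ there is $M$ independent of $L$ such that all $\rho,\sigma\in\cC_\alpha$ satisfy
\[
\|\rho-\sigma\|_{W_1}\le wn+M\,\|\rho-\sigma\|_{W_1\mathrm{loc}}\,.
\]
\item[\rm(c)] $\sup_{\rho\in\cC_\alpha}I(H:H^c)_\rho=o(n)$ as $L\to\infty$.
\end{itemize}
{\rm(II)} If $\Sigma(\alpha)<\infty$, then:
\begin{itemize}
\item[\rm(a)] For every $\eta\in(0,1)$ there is $w>0$ such that $N_\alpha(L,w)\ge4^{(1-\eta)n}$ for all large $L$.
\item[\rm(b)] For all large $L$ there is $\rho\in\cC_\alpha$ with $\|\rho-\pi\|_{W_1\mathrm{loc}}=o(n)$ and $\|\rho-\pi\|_{W_1}=\Omega(n)$.
\item[\rm(c)] The states in {\rm(b)} can be chosen with $I(H:H^c)_\rho=\Omega(n)$.
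\end{itemize}
Part {\rm(II)} still holds if $\cC_\alpha$ is restricted to its translation-invariant states.
\end{thm}

For example, $\alpha(d)=\exp(-d^D/\ln^b(d+1))$ with $b\ge0$, taken for $d$ large, falls under (I) exactly when $b\le1$. The base $4$ in (II)(a) cannot be improved, since $O(4^n/w^2)$ copies learn any state \cite{OW}.

\section{Convergence of the classical shadows when the series diverges}\label{sec:easy}

A region of $m$ qubits is almost independent of everything at distance $d$ once $f(d)$ exceeds a constant times $m$. In general this lets us fill only a small fraction of the lattice with almost independent cubes of a single size. We then fill the space left between them with smaller cubes, and iterate.

Assume $\Sigma(\alpha)=\infty$, and let $\varphi_j=\min\{1,2^{-jD}f(2^j)\}$. By \eqref{eq:dyadic}, $\alpha$ tends to zero and $\sum_j\varphi_j=\infty$. Given $0<w\le1/4$, let $j_0$ be the least $j\ge0$ with $\alpha(2^j)\le w^2$. Let $J$ be the least integer with
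\begin{equation}\label{eq:J}
\sum_{j=j_0}^J\varphi_j\ge6\cdot8^D\ln\frac1w\,,
\end{equation}
and set $\ell=2^{J+2}$ and $v=\lceil(D\ell/w)^D\rceil$.

\begin{prop}\label{prop:product}
For every $L$ there are disjoint cubes $\Gamma_1,\dots,\Gamma_m\subseteq\Lambda$, which we call cells, with the following properties. Each has at most $v$ sites, they depend only on $D,L,\alpha,w$, and every $\rho\in\cC_\alpha$ satisfies
\begin{equation}\label{eq:product}
\big\|\rho-\rho_{\Gamma_1}\otimes\dots\otimes\rho_{\Gamma_m}\otimes\pi_U\big\|_{W_1}\le5wn\,,
\end{equation}
where $U$ is the complement of their union.
\end{prop}

\begin{proof}
If $L<D\ell/w$ we take $\Lambda$ as the only cell. Otherwise we cover all but a fraction $D\ell/L\le w$ of the lattice with disjoint cubic tiles of side $\ell$, and use the dyadic subdivision of each tile.

\emph{Choice of the cells.} For $j_0\le j\le J$, let $r_j$ be the largest power of two such that
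\begin{equation}\label{eq:rj}
r_j\le2^j\,,\qquad16^{r_j^D}\alpha(2^j)\le1\,.
\end{equation}
The value $1$ satisfies both conditions. Either $r_j=2^j$ or $(2r_j)^D\ln16>f(2^j)$, and in both cases
\begin{equation}
p_j:=\left(r_j/2^{j+2}\right)^D\ge\frac{\varphi_j}{3\cdot8^D}\,.
\end{equation}
We proceed in stages $j=J,J-1,\dots,j_0$. At stage $j$, every dyadic cube $Q$ of side $2^{j+2}$ that meets no earlier cell receives a cell, namely the dyadic cube of side $r_j$ whose lowest corner is the center of $Q$. This cell is at distance more than $2^j$ from $Q^c$. We number the cells in the order of the stages, and write $\Gamma_{<i}=\Gamma_1\cup\dots\cup\Gamma_{i-1}$.

\emph{The cells cover most sites.} We claim that after stage $j$, each dyadic cube of side $2^{j+2}$ either is contained in a cell, or meets exactly one cell, which is a proper dyadic subcube of it. This holds after stage $J$. A cube of the second kind has one child containing its cell, and its other $2^D-1$ children each receive a cell at the next stage. The claim follows by induction.

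All the uncovered sites of the tiles lie in cubes of the second kind, and $1-2^{-D}\ge1/2$. Hence stage $j$ covers at least a fraction $p_j/2$ of the sites of the tiles that are still uncovered. By \eqref{eq:J}, the fraction left at the end is at most $\exp(-\sum_jp_j/2)\le w$. Therefore $|U|\le2wn$.

\emph{The cells are almost independent.} If $\Gamma_i$ is placed in $Q$ at stage $j$, then $\Gamma_{<i}\subseteq Q^c$. Lemma \ref{lem:dim} and \eqref{eq:rj} show that $\Delta_i=\rho_{\Gamma_{<i}\cup\Gamma_i}-\rho_{\Gamma_{<i}}\otimes\rho_{\Gamma_i}$ satisfies
\begin{equation}
\|\Delta_i\|_1\le4^{r_j^D}\alpha(2^j)\le\sqrt{\alpha(2^j)}\le w\,.
\end{equation}
The difference in \eqref{eq:product} is equal to
\begin{equation}
\left(\rho-\rho_{U^c}\otimes\pi_U\right)+\sum_i\Delta_i\otimes\rho_{\Gamma_{i+1}}\otimes\dots\otimes\rho_{\Gamma_m}\otimes\pi_U\,.
\end{equation}
The first term has zero partial trace over $U$, and the $i$-th summand has zero partial trace over $\Gamma_i$. By \eqref{eq:move}, the $W_1$ norm is at most $2|U|+w\sum_i|\Gamma_i|\le5wn$.
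\end{proof}

Replacing one tensor factor at a time and using \eqref{eq:move}, we obtain for all $\rho,\sigma\in\cC_\alpha$
\begin{equation}\label{eq:cells}
\|\rho-\sigma\|_{W_1}\le10wn+\sum_i|\Gamma_i|\,\|\rho_{\Gamma_i}-\sigma_{\Gamma_i}\|_1\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(I)}]
Since $w$ is arbitrary, it suffices to prove (a) and (b) with a constant multiple of $w$ in place of $w$.

(a) Let $\hat\rho$ be the mean of $N$ Pauli classical shadows. For each Pauli operator $P$ of weight $|P|$, the estimate $\Tr[\hat\rho P]$ is unbiased and has variance at most $3^{|P|}/N$ \cite{HKP}. Let $\sigma_i$ be the state closest to $\hat\rho_{\Gamma_i}$ in the Hilbert--Schmidt norm. Projection onto a convex set does not increase distances, so
\begin{equation}
\bE\|\sigma_i-\rho_{\Gamma_i}\|_1^2\le2^{|\Gamma_i|}\,\bE\,\Tr\big[(\hat\rho_{\Gamma_i}-\rho_{\Gamma_i})^2\big]\le\sum_{P\text{ on }\Gamma_i}\frac{3^{|P|}}N\le\frac{10^v}N\,.
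\end{equation}
We output $\sigma_1\otimes\dots\otimes\sigma_m\otimes\pi_U$. Its expected $W_1$ distance from the product state in \eqref{eq:product} is at most $n\sqrt{10^v/N}$. By Markov's inequality, the choice
\begin{equation}\label{eq:N}
N=\lceil9\cdot10^v/w^2\rceil
\end{equation}
gives total error at most $6wn$ with probability at least $2/3$.

(b) Combine \eqref{eq:cells} with \eqref{eq:locbounds} and take $M=2vc_v$.

(c) Let $w\le1/20$ and let $L$ be large. The cells that meet both halves contain $O(\ell n/L)$ sites, so the product state in \eqref{eq:product} has $I(H:H^c)=O(\ell n/L)$. Each half has at least $n/3$ sites. Applying Theorem \ref{thm:S} to $H$, $H^c$ and $\Lambda$ gives
\begin{equation}
I(H:H^c)_\rho\le2n\,g(15w)+O(\ell n/L)\,.
\end{equation}
We conclude by letting first $L\to\infty$ and then $w\to0$.
\end{proof}

\section{Hard states when the series converges}\label{sec:hard}

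\subsection{Flat states}

\begin{defn}
For $t\ge0$, a state $\tau$ is \emph{$t$-flat} if every observable $Z$ acting on at most $n/2$ qubits satisfies
\begin{equation}\label{eq:flat}
\sqrt{\Tr[\tau Z^2]}\le10\,|Z|_2+t\,\|Z\|_\infty\,.
\end{equation}
\end{defn}

The set of $t$-flat states is convex, and it is invariant under translations and under conjugation by Pauli operators. A state is $0$-flat exactly when $\tau_A\le100\,\pi_A$ for all $|A|\le n/2$. By Lemma \ref{lem:flat}, random states are $0$-flat with high probability. The size $n/2$ is chosen because, of any two disjoint regions, one is at most that large.

\subsection{Noise at all length scales}

Assume that $\alpha$ is strictly positive, as is the case when $\Sigma(\alpha)<\infty$. Fix an integer $k_0\ge0$, let $L\ge2^{k_0}$, and set
\begin{equation}\label{eq:par}
d_0=2^{k_0+1}\,,\qquad p=\frac{\alpha(d_0)}{20}\,,\qquad\lambda_k=\frac{\alpha(2^{k+2})}{40}\,.
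\end{equation}
For each $k_0\le k\le\lfloor\log_2L\rfloor$, we partition the lattice into at most $2^{-kD}n$ boxes with side lengths in $[2^k,2^{k+1})$. On each box we take the Pauli channel of Lemma \ref{lem:bias} with parameter $\lambda_k$, and we let $\cN_k$ be the tensor product of these channels. Every Pauli operator other than $\bI$ is then an eigenvector of $\cN_k$, with eigenvalue of modulus at most $\lambda_k$.

The channels $\cN_k$ are self-adjoint and commute. We denote their composition by $\cN$. Each box at scale $k$ uses at most $6\cdot2^{(k+1)D}/\lambda_k^2$ Pauli operators. Hence $\cN$ is a mixture of at most $e^{sn}$ Pauli conjugations, where
\begin{equation}\label{eq:s}
s=\sum_{k=k_0}^{\lfloor\log_2L\rfloor}2^{-kD}\left(10+(k+1)D+2f(2^{k+2})\right).
\end{equation}
By \eqref{eq:dyadic}, if $\Sigma(\alpha)<\infty$ then $s\to0$ as $k_0\to\infty$, uniformly in $L$.

Let $\mathcal T$ be the channel that averages over the $n$ translations of the torus.

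\begin{prop}\label{prop:decay}
Let $\tau$ be $t$-flat with $t\le\alpha(L)/8$, and let $\rho$ be either $\cN(\tau)$ or $\mathcal T(\cN(\tau))$. Then $\rho$ has decay $\alpha$ beyond $d_0$. If $t=0$, we also have
\begin{equation}\label{eq:extra}
(1-p)\,\pi+p\,\rho\in\cC_\alpha\,,\qquad\|\rho-\pi\|_{W_1\mathrm{loc}}\le\max\{2,\,n\,\alpha(L)\}\,.
\end{equation}
\end{prop}

\begin{proof}
Let $A,B$ be disjoint regions at distance $d$, labeled so that $|A|\le n/2$. Let $X$ and $Y$ be observables on $A$ and $B$ with norm at most one. The traceless part $X_0=X-\Tr[\pi X]\,\bI$ satisfies $|X_0|_2\le1$ and $\|X_0\|_\infty\le2$. We claim that if $d\ge d_0$, then
\begin{equation}\label{eq:key}
|\Tr[\rho X_0Y]|\le\alpha(d)/2\,.
\end{equation}
Since $\Cov_\rho(X,Y)=\Cov_\rho(X_0,Y)$, applying \eqref{eq:key} to $Y$ and to $\bI$ proves the decay. The family of inequalities \eqref{eq:key} is preserved by mixtures and translations, so it suffices to treat $\rho=\cN(\tau)$.

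Choose $k$ with $2^{k+1}\le d<2^{k+2}$. Write $\rho=\cN_k(\tau')$, where $\tau'$ is obtained by applying the noise at all the other scales. The state $\tau'$ is still $t$-flat. No box at scale $k$ meets both $A$ and $B$, and therefore
\begin{equation}
\cN_k(X_0Y)=X'Y'\,,\qquad X'=\cN_k(X_0)\,,\qquad Y'=\cN_k(Y)\,.
\end{equation}
Pauli conjugations do not enlarge supports, so $X'$ acts on $A$. We have $\|X'\|_\infty\le2$ and $\|Y'\|_\infty\le1$. Expanding the traceless operator $X_0$ in the Pauli basis gives $|X'|_2\le\lambda_k$. By the Cauchy--Schwarz inequality and \eqref{eq:flat},
\begin{equation}\label{eq:CS}
|\Tr[\rho X_0Y]|=|\Tr[\tau'X'Y']|\le\sqrt{\Tr[\tau'X'^2]}\le10\lambda_k+2t\le\frac{\alpha(d)}2\,.
\end{equation}
This proves \eqref{eq:key}.

Now let $t=0$. The state $\rho$ is $0$-flat, so $|\Tr[\rho X_0Y]|\le10$ at every distance, while $\Tr[\pi X_0Y]=0$. For $d<d_0$ we have $10p\le\alpha(d)/2$. Hence $(1-p)\pi+p\rho$ satisfies \eqref{eq:key} at all distances, and belongs to $\cC_\alpha$.

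Finally, the computation \eqref{eq:CS} with $Y=\bI$ is valid at every scale. Taking $k=\lfloor\log_2L\rfloor$ gives $\|\rho_A-\pi_A\|_1\le10\lambda_k\le\alpha(L)$ for all $|A|\le n/2$. For larger regions we use $\|\rho_A-\pi_A\|_1\le2$. The bound on the local distance follows from \eqref{eq:locbounds}.
\end{proof}

\subsection{The number of copies}

For a unit vector $\psi\in(\bC^2)^{\otimes n}\otimes\bC^r$, let $\tau_\psi$ be its marginal on the lattice and let $\rho_\psi=\mathcal T(\cN(\tau_\psi))$. We define the family of translation-invariant states
\begin{equation}
\mathcal F_r=\{\rho_\psi:\ \tau_\psi\text{ is $0$-flat}\}\,.
\end{equation}

\begin{prop}\label{prop:lower}
Let $0<u<3/4$ and $0<w<u/2$, and assume that
\begin{equation}\label{eq:budget}
\ln r+sn+\ln n\le n\,(\ln2-g(u))\,.
\end{equation}
Then $\|\rho_\psi-\pi\|_{W_1}\ge un$ for every $\psi$. Moreover, there are $\kappa>0$ and $n_0$, depending only on $u/2-w$, such that for $n\ge n_0$ learning $\mathcal F_r$ with error $w$ requires at least $\kappa\,r\,2^n$ copies, and
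\begin{equation}\label{eq:lower}
N_\alpha(L,pw)\ge\kappa\,r\,2^n\,.
\end{equation}
\end{prop}

\begin{proof}
The rank of $\rho_\psi$ is at most $r\,e^{sn}\,n$, so $S(\pi)-S(\rho_\psi)\ge n\,g(u)$. The first claim follows from Theorem \ref{thm:S}.

\emph{A fixed estimate is almost never accurate.} Let $\psi$ be uniformly random, and set $m=r2^n$ and $\gamma=u/2-w$. Fix a self-adjoint $\sigma$ of unit trace and let $F_\sigma(\psi)=\|\rho_\psi-\sigma\|_{W_1}/n$. Since $\bE\rho_\psi=\pi$, convexity gives $\bE F_\sigma\ge\|\pi-\sigma\|_{W_1}/n$. The triangle inequality gives $F_\sigma\ge u-\|\pi-\sigma\|_{W_1}/n$. Adding the two bounds, we get $\bE F_\sigma\ge u/2$. By \eqref{eq:move},
\begin{equation}
|F_\sigma(\psi)-F_\sigma(\phi)|\le\|\rho_\psi-\rho_\phi\|_1\le2\,\|\psi-\phi\|\,.
\end{equation}
Lemma \ref{lem:levy} then yields
\begin{equation}\label{eq:small}
\mathbb P[F_\sigma(\psi)\le w]\le e^{-(m-1)\gamma^2/4}\,.
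\end{equation}

\emph{A measurement gains at most a dimension factor.} The state $\rho_\psi$ is the image of $|\psi\rangle\langle\psi|$ under a fixed channel. A protocol using $N$ copies therefore defines a measurement $E(d\sigma)$ on $|\psi\rangle^{\otimes N}$. For large $n$, Lemma \ref{lem:flat} shows that $\tau_\psi$ is $0$-flat with probability at least $3/4$, so the average success probability is at least $1/2$. Let $\Pi$ be the projector onto the symmetric subspace of $(\bC^m)^{\otimes N}$. Using $|\psi\rangle\langle\psi|^{\otimes N}\le\Pi$ and \eqref{eq:small}, we find
\begin{equation}\label{eq:sym}
\frac12\le\int\Tr[\Pi\,E(d\sigma)]\;\mathbb P[F_\sigma(\psi)\le w]\le\binom{N+m-1}{N}e^{-(m-1)\gamma^2/4}\,.
\end{equation}
If $N\le\kappa m$, the logarithm of the binomial coefficient is at most $m\kappa\ln(e+e/\kappa)$. For small enough $\kappa$ this is at most $m\gamma^2/8$, which contradicts \eqref{eq:sym} for large $n$.

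\emph{Passing to $\cC_\alpha$.} Suppose that a protocol learns the translation-invariant states of $\cC_\alpha$ with error $pw$. Given copies of $\rho\in\mathcal F_r$, replace each of them by $\pi$ independently with probability $1-p$. By \eqref{eq:extra}, the protocol applies to the resulting copies. If its output $\sigma$ is accurate, then $\pi+(\sigma-\pi)/p$ is within $wn$ of $\rho$. This proves \eqref{eq:lower}.
\end{proof}

\begin{thm}\label{thm:hard}
Let $\Sigma(\alpha)<\infty$ and $\delta>0$. There is $d_0$ such that, for all large $L$, there is a nonempty family of translation-invariant states with decay $\alpha$ beyond $d_0$ and the following properties.
\begin{enumerate}
\item Learning the family with error $0.09$ requires $\Omega(2^n)$ copies.
\item Each member $\rho$ has $\|\rho-\pi\|_{W_1}\ge0.189\,n$ and $\|\rho-\pi\|_{W_1\mathrm{loc}}\le\max\{2,\,n\,\alpha(L)\}$.
\item Each member has entropy at most $\delta n$, and distillable entanglement of at least $(1/2-\delta)\,n$ ebits between the two halves of the lattice.
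\end{enumerate}
In particular, this applies to $\alpha(d)=e^{-d/\xi}$ for every $\xi>0$ and every $D\ge2$.
\end{thm}

\begin{proof}
Choose $k_0$ so that $s\le\frac14\min\{\delta,\,\ln2-g(0.189)\}$ for all $L$, and take the family $\mathcal F_1$. Propositions \ref{prop:decay} and \ref{prop:lower} with $u=0.189$ give the decay and the first two properties. The rank bound gives $S(\rho)\le sn+\ln n\le\delta n/2$ for large $L$. Flatness gives $S(\rho_H)\ge|H|\ln2-\ln100$. By the hashing inequality \cite{DW}, the distillable entanglement is at least $(S(\rho_H)-S(\rho))/\ln2$ ebits. This exceeds $(1/2-\delta)n$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(II)}]
(a) Take $r=\lfloor2^{(1-\eta)n}\rfloor$. Choose $u>0$ with $g(u)\le\frac\eta2\ln2$, and $k_0$ with $s\le\frac\eta4\ln2$ for all $L$. Then \eqref{eq:budget} holds for large $L$, and \eqref{eq:lower} gives $N_\alpha(L,pu/4)\ge\kappa r2^n\ge4^{(1-\eta)n}$.

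(b) Replacing $\alpha(d)$ by $\min\{\alpha(d),1/d\}$ shrinks the class and keeps the series convergent, so we may assume that $\alpha$ tends to zero. Let $\rho$ be given by Theorem \ref{thm:hard} with $\delta=1/4$, and let $\rho'=(1-p)\pi+p\rho$. Then $\rho'\in\cC_\alpha$ by \eqref{eq:extra}, and the claim follows from $\rho'-\pi=p(\rho-\pi)$.

(c) The state $\rho'$ is $0$-flat and $0\le|H^c|-|H|\le n/L$. Hence $S(\rho'_H)+S(\rho'_{H^c})\ge n\ln2-O(n/L)$. On the other hand, $S(\rho')\le(1-p)\,n\ln2+pn/4+\ln2$. Therefore
\[
I(H:H^c)_{\rho'}\ge p\,(\ln2-1/4)\,n-O(n/L)\,.\qedhere
\]
\end{proof}

\begin{rem}[Classical counterexamples]
An exponential lower bound does not need entanglement. Let $\tau$ be the uniform mixture of $R=\lceil2^{2n/3}\rceil$ independent random computational basis states. By the Chernoff bound and a union bound over the at most $4^n$ pairs of a region and a string, $\tau$ is $0$-flat with probability tending to one. In that case $\cN(\tau)$ is a diagonal state with decay $\alpha$ beyond $d_0$. If $g(u)<\frac13\ln2$ and $k_0$ and $L$ are large, Theorem \ref{thm:S} places it at distance at least $un$ from $\pi$. However, $\bE\,\tau^{\otimes N}$ is within trace distance $N^2/R$ of $\pi^{\otimes N}$, because $N$ draws from the list repeat an index with at most this probability. Thus learning these states together with $\pi$ with error $w<u/2$ requires $\Omega(2^{n/3})$ copies.
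\end{rem}

\section{Encoding into states with decaying correlations}\label{sec:enc}

When the series converges, states with decaying correlations contain a recoverable image of every state on almost as many qubits. We use the following result on random codes.

\begin{thm}[{\cite[Theorem 1.11]{MTW}}]\label{thm:MTW}
There is a universal constant $C$ with the following property. Fix $R$ distinct Pauli operators on $n$ qubits and a dimension $K$, and assume that
\begin{equation}
\epsilon:=3\left(\sqrt{KR/2^n}+C\sqrt{Rn^3/2^n}\right)<1\,.
\end{equation}
Then, with probability tending to one as $n\to\infty$, a Haar-random isometry $V:\bC^K\to(\bC^2)^{\otimes n}$ has a decoding channel $\mathcal D$ such that $\frac12\|\mathcal D\circ\mathcal M(V\cdot V^\dagger)-\mathrm{id}\|_\diamond\le\epsilon$ for every channel $\mathcal M$ with Kraus operators in the span of these Pauli operators.
\end{thm}

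\begin{thm}\label{thm:enc}
Let $\alpha$ be a decay profile.
\begin{enumerate}
\item If $\Sigma(\alpha)<\infty$, then for every $\delta\in(0,1)$ there is $d_0$ such that the following holds for all large $L$. There is a channel $\mathcal E$ from $\lfloor(1-\delta)n\rfloor$ qubits to the lattice, all of whose outputs have decay $\alpha$ beyond $d_0$, and there is a channel $\mathcal D$ with $\|\mathcal D\circ\mathcal E-\mathrm{id}\|_\diamond=O(2^{-\delta n/4})$.
\item Let $\Sigma(\alpha)=\infty$ and fix $d_0$. Let $\mathcal E$ be a channel from $q$ qubits to the lattice whose outputs on all inputs, including the mixed ones, have decay $\alpha$ beyond $d_0$. If $\|\mathcal D\circ\mathcal E-\mathrm{id}\|_\diamond\le1$ for some channel $\mathcal D$, then $q=o(n)$.
\end{enumerate}
\end{thm}

\begin{proof}
1. Let $K=2^{\lfloor(1-\delta)n\rfloor}$ and $t=2^{-\delta n/3}$, and choose $k_0$ with $s\le\frac\delta2\ln2$ for all $L$. For a unit vector $\psi$ on the lattice define
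\begin{equation}
G(\psi)=\max_Z\left(\|Z\psi\|-10\,|Z|_2\right),
\end{equation}
where $Z$ ranges over the observables of norm at most one acting on at most $n/2$ qubits. The function $G$ is $1$-Lipschitz with values in $[0,1]$, and the state $|\psi\rangle\langle\psi|$ is $G(\psi)$-flat. By Lemma \ref{lem:flat}, $\bE G\le t$ for large $n$.

Let $V$ be a Haar-random isometry. The unit sphere of $\bC^K$ has a $t$-net with at most $(3/t)^{2K}$ points. By Lemma \ref{lem:levy}, the probability that $G(V\phi)>2t$ for some point $\phi$ of the net is at most
\begin{equation}
\exp\left(2K\ln(3/t)-(2^n-1)\,t^2\right),
\end{equation}
which tends to zero. Outside this event $V\phi$ is $3t$-flat for every unit vector $\phi$, and by convexity so is $V\omega V^\dagger$ for every state $\omega$.

Since $f(L)\le DL^D\sum_{d\ge L}f(d)/d^{D+1}=o(n)$, we have $3t\le\alpha(L)/8$ for large $L$. By Proposition \ref{prop:decay}, every output of $\mathcal E(\omega)=\cN(V\omega V^\dagger)$ has decay $\alpha$ beyond $d_0$. The channel $\cN$ involves $R\le2^{\delta n/2}$ distinct Pauli operators. With probability tending to one, Theorem \ref{thm:MTW} provides the required decoder for the same $V$.

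2. We redefine $\alpha(d)=1$ for $d<d_0$. The series still diverges, and all the outputs of $\mathcal E$ now lie in $\cC_\alpha$. Let $\rho,\sigma$ be two outputs and let $\Delta=\rho-\sigma$. Their average is also an output, and
\begin{equation}
\Cov_{(\rho+\sigma)/2}(X,Y)=\tfrac12\Cov_\rho(X,Y)+\tfrac12\Cov_\sigma(X,Y)+\tfrac14\Tr[\Delta X]\,\Tr[\Delta Y]\,.
\end{equation}
Hence $\|\Delta_A\|_1\|\Delta_B\|_1\le8\,\alpha(\dist(A,B))$ for all disjoint $A,B$.

Fix $0<w\le1/16$ and a distance $d$ with $8\alpha(d)\le w^2$. The cells of Proposition \ref{prop:product} with $\|\Delta_{\Gamma_i}\|_1>w$ are pairwise at distance less than $d$, so their total volume is bounded independently of $L$. By \eqref{eq:cells}, $\|\Delta\|_{W_1}\le12wn$ for large $L$. By Theorem \ref{thm:S}, the entropies of any two outputs differ by at most $n\,g(12w)$. This also bounds the Holevo information of any ensemble of outputs.

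On the other hand, $\mathcal D$ recovers a uniformly random string of $q$ bits with error probability at most $1/2$. The Holevo bound and Fano's inequality give $(q/2-1)\ln2\le n\,g(12w)$. Since $w$ is arbitrary, $q=o(n)$.
\end{proof}

\section{Spin chains}\label{sec:chain}

For $D=1$ and exponential decay, the series \eqref{eq:series} diverges only logarithmically. The number of copies is then bounded in $L$, but the bound is necessarily very large.

\begin{cor}
Let $D=1$ and $\alpha(d)=e^{-d/\xi}$. There is a universal $w_0>0$ such that, for every fixed $0<w\le w_0$,
\begin{equation}
\ln\ln\sup_LN_\alpha(L,w)=\Theta(\xi)\qquad\text{as }\xi\to\infty\,.
\end{equation}
\end{cor}

\begin{proof}
For $\xi\ge1$ we have $\varphi_j=1/\xi$. At fixed accuracy, $j_0=O(\ln\xi)$, and \eqref{eq:J} gives $J=O(\xi)$ and $v=2^{O(\xi)}$. The upper bound follows from \eqref{eq:N}.

For the lower bound, take $L=\lfloor2^{\xi/30}\rfloor$ and $k_0=\lfloor\log_2\xi\rfloor$. Then \eqref{eq:par} gives $p\ge e^{-2}/20$, and \eqref{eq:s} gives $s\le8/30+o(1)$. Since $\ln2-g(0.08)>0.32$, condition \eqref{eq:budget} holds for large $\xi$ with $r=1$ and $u=0.08$. Proposition \ref{prop:lower} yields $N_\alpha(L,w_0)\ge\kappa\,2^L$, where $w_0=0.03\,e^{-2}/20$ and $\kappa$ is universal.
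\end{proof}

\section{Quantum Wasserstein Generative Adversarial Networks}\label{sec:GAN}

It is observed in \cite{DKP} that a discriminator restricted to few-qubit observables effectively evaluates the local $W_1$ distance. Our results say when the decay of correlations justifies this restriction.

If $\Sigma(\alpha)=\infty$ and both the target and the generated state lie in $\cC_\alpha$, a vanishing local cost per qubit certifies a vanishing $W_1$ error per qubit, by Theorem \ref{thm:main}(I)(b). For exponential decay in $D\ge2$, no such guarantee holds. Against the targets of Theorem \ref{thm:hard}, a generator that outputs $\pi$ has local cost at most $2$ for large $L$, while its $W_1$ error is at least $0.189\,n$. A different discriminator cannot make the training efficient either: any procedure that returns a classical description accurate to $0.09\,n$ for all these targets uses $\Omega(2^n)$ copies.

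\section{Conclusions}\label{sec:concl}

For general mixed states on a periodic lattice, the convergence of a single series decides what the decay of correlations implies. It separates a constant number of classical shadows from nearly full tomography, a sub-volume law from a volume law for the mutual information between the halves (Theorem \ref{thm:main}), and a vanishing encoding rate from a rate close to one (Theorem \ref{thm:enc}). For $D\ge2$, exponential decay is on the hard side. Any efficient $W_1$ learning theorem for states with exponential decay in these dimensions must therefore use some further structure.

The states of Theorem \ref{thm:hard} have arbitrarily small entropy density, but they are not pure. We do not know the threshold for pure states, or whether for $D\ge2$ a pure state with exponential decay between all pairs of regions can obey a volume law.

\appendix

\section{Related works}\label{app:rel}

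The closest learning results are those of \cite{RF,ORFW,DKP}. They obtain $W_1$ guarantees by assuming that the state is a Gibbs state of a local Hamiltonian, or the output of a shallow circuit. Under exponential decay of correlations, \cite{DP} proves a transportation-cost inequality for a local $W_1$ distance. Approximations of chains with constant bond dimension that are accurate on local marginals are constructed in \cite{DB,Huang}.

Brand\~ao and Horodecki \cite{BH} proved that exponential decay, in essentially the sense used here, implies an area law for pure states of a chain. A recent area law in two dimensions \cite{OAI} assumes a spectral gap. The obstruction posed by data hiding and quantum expanders goes back to \cite{HLSW,Has07}. Hastings \cite{Has15} studied a multiscale random construction of pure states to test the tightness of the bound of \cite{BH}.

Several of our tools are known. Pauli channels built from small-bias sets are due to Ambainis and Smith \cite{AS}. The flatness of random states and subspaces is in the spirit of \cite{HLW}, and the symmetric-subspace estimate is standard \cite{Harrow}. Packing a region with sets of decreasing sizes is the ``Swiss cheese'' idea of Lieb and Lebowitz \cite{LL}. For $D=1$, the series \eqref{eq:series} is the one that appears in Ingham's theorem on the decay of Fourier transforms \cite{Ingham}, and composing noise over all scales is analogous to the infinite convolutions used there. To our knowledge, the threshold, the counterexamples and the encoding theorem are new.

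\section{Auxiliary Lemmas}\label{app:lem}

The following facts are standard. We include the short proofs of all but the last.

\begin{lem}[cf.\ \cite{DMTL}]\label{lem:W1}
If $\Delta$ is self-adjoint and $\Tr_A\Delta=0$, then $\|\Delta\|_{W_1}\le|A|\,\|\Delta\|_1$.
\end{lem}
\begin{proof}
Write $A=\{x_1,\dots,x_k\}$, and let $\mathcal R_i$ be the channel that replaces the qubits $x_1,\dots,x_i$ by the maximally mixed state. Since $\mathcal R_k(\Delta)=0$, we have $\Delta=\sum_i(\mathcal R_{i-1}(\Delta)-\mathcal R_i(\Delta))$. The $i$-th term has zero partial trace over $x_i$ and trace norm at most $2\|\Delta\|_1$.
\end{proof}

\begin{lem}[cf.\ \cite{BH}]\label{lem:dim}
For disjoint $A,B$ we have $\|\rho_{A\cup B}-\rho_A\otimes\rho_B\|_1\le4^{|A|}\,\Cor_\rho(A:B)$.
\end{lem}
\begin{proof}
Expand the difference as $2^{-|A|}\sum_PP\otimes\Delta_P$, where $P$ ranges over the $4^{|A|}$ Pauli operators on $A$. Then $\Tr[\Delta_PY]=\Cov_\rho(P,Y)$, so $\|\Delta_P\|_1\le\Cor_\rho(A:B)$. The claim follows from $\|P\|_1=2^{|A|}$.
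\end{proof}

\begin{lem}[cf.\ \cite{AS}]\label{lem:bias}
For $m\ge1$ and $0<\lambda\le1$, there are $R\le6m/\lambda^2$ Pauli operators $P_i$ on $m$ qubits such that the channel $X\mapsto\frac1R\sum_iP_iXP_i$ multiplies each Pauli operator other than $\bI$ by a number of modulus at most $\lambda$.
\end{lem}
\begin{proof}
Draw $R=\lceil5m/\lambda^2\rceil$ Pauli operators independently and uniformly. For a fixed $P\ne\bI$, the multiplier is an average of $R$ independent uniform signs. By Hoeffding's inequality and a union bound, the failure probability is at most $2\cdot4^me^{-5m/2}<1$.
\end{proof}

\begin{lem}[cf.\ \cite{HLW}]\label{lem:flat}
Let $\psi$ be a uniformly random unit vector in $(\bC^2)^{\otimes n}\otimes\bC^r$. Then $\tau_\psi$ is $0$-flat with probability at least $1-2^n\exp(-3\cdot2^{n/2})$.
\end{lem}
\begin{proof}
Fix $A$ with $|A|\le n/2$. Let $a=2^{|A|}$ and $b=r2^n/a$, so that $a\le2^{n/2}\le b$. The square root of $\|(\tau_\psi)_A\|_\infty$ is the maximum of $|\langle x\otimes y|\psi\rangle|$ over unit vectors $x\in\bC^a$ and $y\in\bC^b$. It is at most twice the maximum over two $1/4$-nets, which have at most $9^{2a}$ and $9^{2b}$ points. For fixed $x$ and $y$,
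\begin{equation}
\mathbb P\left[|\langle x\otimes y|\psi\rangle|^2>25/a\right]\le e^{-25(ab-1)/a}\le e^{-25b/2}\,.
\end{equation}
Hence $(\tau_\psi)_A\le100\,\pi_A$ fails with probability at most $9^{4b}e^{-25b/2}\le e^{-3b}$. A union bound over $A$ completes the proof.
\end{proof}

\begin{lem}[L\'evy's lemma \cite{Ledoux}]\label{lem:levy}
Let $\psi$ be a uniformly random unit vector in $\bC^m$, and let $F$ be a real $1$-Lipschitz function on the unit sphere. For $t>0$, each of the events $F(\psi)\ge\bE F+t$ and $F(\psi)\le\bE F-t$ has probability at most $e^{-(m-1)t^2}$.
\end{lem}

\end{document}
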